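# A Sharp Form of the General Derivative Identity for the Conditional Mean in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+N$, where $X\in\mathbb R^n$ is arbitrary and $N$ is Gaussian with covariance $K\succ0$, and let $U\leftrightarrow X\leftrightarrow Y$ be a Markov chain. Dytso, Poor and Shamai proved that the Jacobian of $y\mapsto\mathbb E[U|Y=y]$ equals $K^{-1}\mathrm{Cov}(X,U|Y=y)$. This paper strengthens their theorem by determining how large the Jacobian and the higher derivatives can be, uniformly over all priors.

The first part states the identity to all orders under a weaker hypothesis and bounds its terms. When $U$ is bounded in $L^q$ for some $q>p$, the noise-normalized Jacobian has $L^p$ norm $O(n^{1/4})$ for $1\le p\le2$. For $p\ge2$, the $k$-th derivative has $L^p$ norm $O(n^{k/2-1/(2p)})$. No bound exists for $q\le p$.

The second part shows that a binary $U$ attains each of these orders. In particular, a concatenated tree code gives a posterior probability whose gradient is of order $n^{1/4}$ with probability bounded away from zero.

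**Index Terms.** Vector Gaussian noise, conditional mean, conditional cumulants, noise sensitivity, tree codes.

## I. Introduction

We study the additive model
$$Y=X+N,\tag{1}$$
where $N\sim\mathcal N(0,K)$ is independent of $X\in\mathbb R^n$ and $K$ is positive definite. The prior of $X$ is arbitrary and need not have moments. For a random vector $U$ such that $U\leftrightarrow X\leftrightarrow Y$ is a Markov chain, we are concerned with the function $m(y)=\mathbb E[U|Y=y]$.

The main theorem of Dytso, Poor and Shamai [1, Thm. 1] assumes that $\mathbb E[\|U\|\,|Y=y]$ and $\mathbb E[\|U\|\|X\|\,|Y=y]$ are finite for every $y$. It concludes that
$$\mathsf J_y\,m(y)=K^{-1}\mathrm{Cov}(X,U|Y=y).\tag{2}$$
The choice $U=X$ recovers the identity of Hatsell and Nolte [2]. Extensions of (2) to general channels were obtained in [3], [4], and higher derivatives for $U=X$ were computed in [1], [5], [6].

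These formulas leave open how large the derivative is. The prior cannot be used to bound the right side of (2), because it is arbitrary. One can replace $X$ by $-N$ in the conditional covariance and apply Hölder's inequality. For $K=I$ and bounded $U$, this gives the order $n^{1/2}$ for the Jacobian, and similarly $n^{k/2}$ for the $k$-th derivative.

More is known for $U=X$. Alghamdi and Calmon [5] gave prior-free bounds on all derivatives when $n=1$. For general $n$ and $K=I$, the bound $\mathbb E\|\mathrm{Var}(X|Y)\|_F^2=O(n^2)$ appears in [7]. The closest work to ours is that of Gao and Jiao [8, Prop. 5.1], who showed that the exact worst-case order of this moment is $n^{3/2}$. Their example has a large conditional variance on an event of probability of order $n^{-1/2}$. Two of our ingredients also occur in [8]: the centered energy $\|N\|^2-n$, and a prior that mixes a Gaussian with point masses.

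Here we treat the general $U$ of (2). The worst-case $L^p$ norm of the $k$-th derivative turns out to have order $n^{\gamma_k(p)}$, where
$$\gamma_k(p)=\frac k2-\frac1{2\max(p,2)}.\tag{3}$$
This is proved for the Jacobian at every $p\in[1,\infty)$, and for every $k$ when $p\ge2$. For $p<2$, events of probability $n^{-1/2}$ contribute too little, and a new construction is needed. To our knowledge, neither the bounds for general $U$ nor the change of regime at $p=2$ has appeared before.

*Contribution.* The results are arranged as follows:

- Section II fixes the notation.
- In Section III, Theorem 1 gives the strengthened form of (2). Corollaries 1 and 2 specialize the results to posterior probabilities and to the conditional cumulants of $X$.
- In Section IV, Proposition 1 gives an identity for the mean square of the Jacobian. Propositions 2 and 3 derive the upper bounds from it.
- In Section V, Proposition 4 proves optimality for $p\ge2$.
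- In Section VI, Proposition 5 proves optimality for $p<2$. This is the main construction.
- Section VII summarizes the orders and states what remains open.

## II. Preliminaries: Notation and Gaussian Estimates

### A. Notation

We write $[r]=\{1,\dots,r\}$. The norm $\|T\|$ of a vector or tensor is the Euclidean norm of its entries, and $\|T\|_p=(\mathbb E\|T\|^p)^{1/p}$. The tensor of $k$-th partial derivatives is $D^k$, and $D_K^km(y)$ is the $k$-th derivative of $h\mapsto m(y+K^{1/2}h)$ at $h=0$.

Let $\phi$ and $f$ be the densities of $N$ and $Y$. The Markov property says that $N$ is independent of $(U,X)$. Conditional expectations are defined at every $y$ by Bayes' formula,
$$\mathbb E_y[V]=\mathbb E[V\phi(y-X)]/f(y),$$
and under $\mathbb E_y$ the symbol $N$ means $y-X$. We put $\hat V=\mathbb E[V|Y]$ and $\bar V=V-\hat V$. For scalars $V_1,\dots,V_k$, the joint conditional cumulant is
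$$\kappa_y(U,V_1,\dots,V_k)=\partial_{s_1}\cdots\partial_{s_k}\Big(-\mathrm i\nabla_t\log\mathbb E_y\big[e^{\mathrm it\cdot U+\sum_js_jV_j}\big]\Big|_{t=0}\Big)\Big|_{s=0}.$$

Positive constants $c,C$ may change between lines and may depend on exponents such as $k,p,q$. They never depend on $n$, $K$, the prior, or the dimension of $U$.

### B. Gaussian Estimates

Multiplying (1) by $K^{-1/2}$ turns $D_K^k$ into $D^k$. Hence **all proofs take $K=I$.**

Let $Q=\|N\|^2-n$. This is a sum of $n$ centered i.i.d. variables with all moments finite, and $|\|N\|-\sqrt n|\le|Q|/\sqrt n$. Thus, for $s<\infty$ and $j\in\mathbb N$,
$$\|Q\|_s\le C\sqrt n,\qquad\big\|\,\|N\|^j-n^{j/2}\big\|_s\le Cn^{(j-1)/2}.\tag{4}$$

In dimension $d$, let $\psi$ be the density of $\mathcal N(0,2I)$, and let $\Lambda(x,y)=\phi(y-x)/\psi(y)$. For fixed $y$, the function $\Lambda(\cdot,y)$ is the density of $\mathcal N(y/2,I/2)$ with respect to $\mathcal N(0,I)$. Moreover,
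$$\log\Lambda(x,x+N)=\tfrac d2\log2+\tfrac14\|x\|^2+\tfrac12x\cdot N-\tfrac14\|N\|^2.\tag{5}$$

## III. A Sharp Form of the Derivative Identity

Our main result is the following.

**Theorem 1.** *Let $U\leftrightarrow X\leftrightarrow Y$ be a Markov chain in the model (1), and let $k\in\mathbb N$.*

*(a) If $\mathbb E_y\|U\|<\infty$ on an open set, then $m$ is real-analytic there, and*
$$D^km(y)[h_1,\dots,h_k]=\kappa_y\big(U,\,h_1^{\mathsf T}K^{-1}X,\dots,h_k^{\mathsf T}K^{-1}X\big).\tag{6}$$

*(b) Let $1\le p<q\le\infty$, and suppose that $k=1$ or $p\ge2$. For every prior and every $U\in L^q$,*
$$\|D_K^km(Y)\|_p\le C\,n^{\gamma_k(p)}\|U\|_q.\tag{7}$$

*(c) For the same $k$ and $p$, and for every $n$ and $K$, some prior and some $U\in\{0,1\}$ satisfy*
$$\|D_K^km(Y)\|_p\ge c\,n^{\gamma_k(p)}.\tag{8}$$
*If $1\le q\le p$, then (7) fails for every finite $C$, even for $n=1$.*

*Proof.* Bayes' formula gives
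$$m(y+h)=\frac{\mathbb E_y[Ue^{h\cdot X}]}{\mathbb E_y[e^{h\cdot X}]}.\tag{9}$$
The quantity $\mathbb E_y[\|U\|e^{h\cdot X}]$ is a finite multiple of $\mathbb E_{y+h}\|U\|$, so it is finite for small $h$. Both Laplace transforms in (9) are therefore analytic near $0$. Their ratio equals $-\mathrm i\nabla_t\log\mathbb E_y[e^{\mathrm it\cdot U+h\cdot X}]$ at $t=0$, and differentiating in $h$ proves (a).

Part (b) consists of Propositions 2 and 3. For large $n$, (8) follows from Propositions 4 and 5. The example below, with $a=1$ and with $X$ padded by zeros, covers the remaining finitely many $n$. With $a\to\infty$, it proves the last assertion. ∎

For $k=1$, part (a) is (2) without the assumption on $\|U\|\|X\|$. That part is a standard exponential-family calculation. The new content is in (b) and (c).

**Example.** Let $X\in\{0,a\}$, where $a\ge1$ and the prior odds of $X=a$ are $e^{-a^2/2}$. Let $U=1\{X=a\}$. Then $m(y)=\sigma(a(y-a))$, where $\sigma(t)=1/(1+e^{-t})$. Restricting to the event $X=a$ gives
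$$\mathbb E|m^{(k)}(Y)|^p\ge a^{kp}\,\mathbb E|\sigma^{(k)}(aN)|^p\;\mathbb E[U]\ge c\,a^{kp-1}\|U\|_p^p.$$
This rules out $q\le p$ when $kp>1$. When $k=p=1$,
$$\mathbb E|m'(Y)|=a\,\mathbb E[U(1-m(Y))]=\tfrac a2\|U\|_1,$$
with the same conclusion.

**Corollary 1.** *Let $K=I$. Every $U\in[0,1]$ satisfies $\mathbb E\|\nabla m(Y)\|^2\le\sqrt{n/8}$. For every $n$, some prior and some $U\in\{0,1\}$ satisfy*
$$\mathbb P\big[\|\nabla m(Y)\|\ge c\,n^{1/4}\big]\ge c.$$

*Proof.* By (12) below, $\mathbb E\|\nabla m(Y)\|^2\le\frac12\mathbb E[Q_+]=\frac14\mathbb E|Q|\le\frac14\sqrt{2n}$. The second claim follows from this bound, (8) with $k=p=1$, and the Paley–Zygmund inequality. ∎

**Remark 1.** By the coarea formula, $\mathbb E\|\nabla m(Y)\|$ is the $f$-weighted perimeter of the Bayes decision region $\{m>t\}$, averaged over $t\in(0,1)$. Its largest order is thus $n^{1/4}$. Ball [9] and Nazarov [10] found the same order for the Gaussian perimeter of convex sets.

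The proofs also apply to $U=X$ without any moment assumption.

**Corollary 2.** *Let $\kappa_k(y)$ be the $k$-th cumulant tensor of $K^{-1/2}X$ given $Y=y$. For $k\ge2$ and $2\le p<\infty$,*
$$c\,n^{\gamma_k(p)}\le\sup_{P_X}\|\kappa_k(Y)\|_p\le C\,n^{\gamma_k(p)}.$$

*Proof.* See Appendix C. ∎

The case $k=p=2$ is the moment bound of [8] quoted above.

## IV. An Energy Identity and the Upper Bounds

### A. The Energy Identity

Let $\beta_\Phi(a,b)=\Phi(a)-\Phi(b)-\nabla\Phi(b)\cdot(a-b)$ be the Bregman divergence of $\Phi$. The next identity equates two expressions for the derivative of a Bayes risk in the noise variance, one of which is the classical entropy dissipation along the heat flow. We prove it directly.

**Proposition 1.** *Let $V\leftrightarrow X\leftrightarrow Y$ be a Markov chain, with $V$ taking values in a compact convex set. Let $\Phi$ be $C^2$ near that set, and put $v(y)=\mathbb E_y[V]$. Then*
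$$\mathbb E\Big[\sum_{i=1}^nD^2\Phi(v(Y))[\partial_iv(Y),\partial_iv(Y)]\Big]=\mathbb E\big[\beta_\Phi(V,\hat V)\,Q\big].\tag{10}$$

*Proof.* Denote the sum on the left by $\mathcal H(Y)$. Then
$$\begin{aligned}\Delta(f\Phi(v))&=\Phi(v)\Delta f+\nabla\Phi(v)\cdot\big(\Delta(fv)-v\Delta f\big)+f\mathcal H\\&=f\,\mathbb E_y\big[(\Phi(V)-\beta_\Phi(V,v))Q\big]+f\mathcal H,\end{aligned}\tag{11}$$
where the first line is the product rule, and the second uses $\Delta f=f\,\mathbb E_y[Q]$ and $\Delta(fv)=f\,\mathbb E_y[VQ]$.

Both terms in (11) are integrable, because (6) gives $\|Dv(y)\|\le2\|V\|_\infty\mathbb E_y\|N\|$. An integrable $C^2$ function with integrable Laplacian has Laplacian of integral zero, as one sees by testing against dilates of a cutoff function. Integrating (11) and using $\mathbb E[\Phi(V)Q]=0$ gives (10). ∎

For $\Phi=\|\cdot\|^2$ and bounded $U$, the identity reads
$$\mathbb E\|\mathrm{Cov}(X,U|Y)\|^2=\tfrac12\,\mathbb E\big[\|U-m(Y)\|^2(\|N\|^2-n)\big].\tag{12}$$
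The gain over Hölder's inequality comes from the centering of $\|N\|^2$.

### B. The Upper Bounds

To prove (7), we may assume that $q<\infty$, that $\|U\|_q\le1$, and that $U$ is bounded. For the last reduction, replace $U$ by $U1\{\|U\|\le t\}$. All derivatives of $\phi$ are bounded, so the derivatives of the conditional mean converge pointwise as $t\to\infty$, and Fatou's lemma applies.

**Proposition 2.** *The bound (7) holds for $k=1$ and $1\le p\le2$.*

*Proof.* By monotonicity of $L^p$ norms, we may assume $p>1$. Let $\Phi(u)=(1+\|u\|^2)^{p/2}$ and $\rho=(1+\|m(Y)\|^2)^{1/2}$. We have
$$D^2\Phi(u)\succeq p(p-1)(1+\|u\|^2)^{p/2-1}I,\qquad|\beta_\Phi(a,b)|\le C(1+\|a\|^p+\|b\|^p).$$
In particular, $\|\beta_\Phi(U,\hat U)\|_{q/p}\le C$. Hence (10), Hölder's inequality and (4) give
$$\mathbb E\big[\rho^{p-2}\|Dm(Y)\|^2\big]\le C\sqrt n.\tag{13}$$
As in Stein's Littlewood–Paley argument [11], a second use of Hölder's inequality removes the weight:
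$$\mathbb E\|Dm(Y)\|^p\le\big(\mathbb E[\rho^{p-2}\|Dm(Y)\|^2]\big)^{p/2}\big(\mathbb E[\rho^p]\big)^{1-p/2}\le Cn^{p/4}.\tag{14}$$
∎

**Remark 2.** Proposition 2 extends to some of the non-Gaussian channels of [3], [4]. Suppose the noise coordinates are i.i.d. with a positive $C^2$ density $g$ such that $g'/g$ and $g''/g$ are bounded, as for logistic or Student noise. Then the proofs of (10)–(14) apply with $Q=\sum_ig''(N_i)/g(N_i)$, and the constants depend also on $g$.

**Proposition 3.** *The bound (7) holds for every $k$ when $p\ge2$.*

*Proof.* See Appendix A. ∎

## V. Optimality for $p\ge2$

In this range one random code suffices. The prior is of the type used in [8].

**Proposition 4.** *Fix $k\in\mathbb N$ and $p\in[1,\infty)$. For all large $n$, some prior and some $U\in\{0,1\}$ satisfy $\mathbb E\|D^km(Y)\|^p\ge c\,n^{(kp-1)/2}$.*

*Proof.* Draw $M=\lceil2^{n/2}\rceil$ independent codewords $x_j\sim\mathcal N(0,I)$. Let the prior odds of $U=1$ be $\epsilon=2^{-k-3}$. If $U=1$, let $X$ be a uniformly chosen codeword. Otherwise, let $X\sim\mathcal N(0,I)$. Then
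$$m=\frac{\epsilon S}{1+\epsilon S},\qquad S(y)=\frac1M\sum_j\Lambda(x_j,y).$$
It suffices to prove the bound on average over the codebook. By symmetry, we may condition on $U=1$ and $X=x_1$, at the cost of the factor $\mathbb P[U=1]$.

Put $u=x_1/\|x_1\|$. Write $N=N_\perp+tu$ with $N_\perp\perp u$, and let $y_t=x_1+N_\perp+tu$. By (5), the function $\lambda(t)=\log(\Lambda(x_1,y_t)/M)$ satisfies
$$\lambda(t)=\lambda(0)+\tfrac12\|x_1\|t-\tfrac14t^2,\qquad\lambda(0)=\tfrac14(\|x_1\|^2-\|N_\perp\|^2)+O(1).$$
By the central limit theorem, the event $\{\|x_1\|^2\ge n,\ |\lambda(0)|\le\sqrt n/4\}$ has probability at least $c$. Fix $(x_1,N_\perp)$ in this event. Then $\lambda'\ge\sqrt n/4$ on $[-2,2]$, and $\lambda$ vanishes at some $t_*\in[-1,1]$.

Set $\delta=4n^{-1/2}\log(1/\epsilon)$ and $t_j=t_*+(j-k+1)\delta$ for $0\le j\le k$. With $g(t)=m(y_t)$, define
$$\Gamma=\sum_{j=0}^k(-1)^{k-j}\binom kjg(t_j)=\int_{[0,\delta]^k}g^{(k)}(t_0+s_1+\dots+s_k)\,ds.$$
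Hölder's inequality gives
$$|\Gamma|^p\le C\delta^{kp-1}\int_{-2}^2|g^{(k)}(t)|^p\,dt.\tag{15}$$

Since $\lambda(t_k)\ge\log(1/\epsilon)$, we have $g(t_k)\ge1/2$. For $j<k$ we have $\lambda(t_j)\le0$, so averaging over the other codewords gives $\mathbb E[g(t_j)]\le\epsilon\,\mathbb E[S(y_{t_j})]\le2\epsilon$. Thus $\mathbb E[\Gamma]\ge1/4$, and the integral in (15) has mean at least $c\,n^{(kp-1)/2}$.

Finally, $|g^{(k)}(t)|\le\|D^km(y_t)\|$, and $t$ is a standard normal variable independent of $N_\perp$ and the codebook. Its density is bounded below on $[-2,2]$, which proves the claim. ∎

## VI. Optimality for $p<2$

For $k=p=1$, Proposition 4 gives only a constant. This section proves the correct lower bound.

**Proposition 5.** *For all large $n$, some prior and some $U\in\{0,1\}$ satisfy $\mathbb E\|\nabla m(Y)\|\ge c\,n^{1/4}$.*

After padding with zero coordinates, we may assume that
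$$n=r^6,\qquad B=r^2,\qquad b=r^4,$$
where $r$ is a large integer. The coordinates are split into $B$ blocks of length $b$.

The idea is borrowed from threshold secret sharing [12]. Informally, each block is operated at its decoding threshold and behaves like an erasure channel. An outer code spreads $r$ messages over the blocks, and each additional decoded block reveals a constant number of further messages. Rotating the noise by an angle of order $1/B$ changes the status of a few blocks, and therefore of at least one message. The normalized vector of posteriors then moves by $r^{-1/2}$, which forces a Jacobian of order $B/\sqrt r=n^{1/4}$.

Throughout the section, a prime marks a quantity recomputed from
$$Y'=X+N\cos\theta+\tilde N\sin\theta,$$
where $\tilde N$ is an independent copy of $N$. Probabilities include the randomness of the code.

### A. The Inner Code

A block carries a label in $\{0,1\}^r$. Each label is assigned $M=\lceil2^{b/2}\rceil$ independent $\mathcal N(0,I_b)$ codewords. With probability $1/2$, the block sends a uniformly chosen codeword of its label. Otherwise it sends a fresh $\mathcal N(0,I_b)$ vector.

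Consider one block with a uniform label, input $X$ and output $Y$. For $0\le l\le r$, there are $M_l=M2^{r-l}$ codewords whose labels share the first $l$ bits of the true label. Let $S_l$ be the average of $\Lambda(x,Y)$ over these codewords. Given those bits and the codebook, the output density at $Y$ is $\psi(Y)(1+S_l)/2$. Define
$$\xi_l=\log\frac{1+S_l}{1+S_{l-1}},\qquad\eta_l=1\{\text{a codeword is sent and }\Lambda(X,Y)>M_l\}.$$

**Lemma 1.** *For large $r$, for $j,l\in[r]$ and $s\in\{2,4\}$, and whenever $\pi/(2\theta)\in\mathbb N$,*
$$\mathbb E|\xi_l-\eta_l\log2|^s\le C/B,\tag{16}$$
$$\mathbb P[\eta_l\ne\eta_j]\le C|l-j|/B,\tag{17}$$
$$\mathbb P[\eta_l=1]\ge c,\qquad\mathbb P[\eta_l\ne\eta_l']\ge c\,\theta.\tag{18}$$

*Proof.* See Appendix B. ∎

### B. The Outer Code

Let $H\ge10$ be an absolute constant, to be fixed below, and take $r$ large in terms of $H$. Until $H$ is fixed, $c$ and $C$ do not depend on it. Draw $R$ uniformly from $[-3Hr,3Hr]$, and set
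$$L_l=\big\lceil\exp(B\,\mathbb E[\xi_l]+l-R)\big\rceil,\qquad l\in[r].$$
The exponent is positive, since $\mathbb E[\xi_l]\ge c$ by (16) and (18).

The message $W=(W_1,\dots,W_r)$ is uniform on $\prod_l[L_l]$. Assign an independent uniform word in $\{0,1\}^B$ to every prefix $(w_1,\dots,w_l)$. The $l$-th label bit of block $i$ is the $i$-th bit of the word assigned to $W_{\le l}=(W_1,\dots,W_l)$. Different blocks use independent inner codebooks and independent random choices.

A *code* consists of $R$, the words, and the inner codebooks. For a fixed code, let
$$U=r^{-1/2}\big(e_{W_{\le1}},\dots,e_{W_{\le r}}\big),$$
where $e_w$ is the standard basis vector indexed by $w$. Then $\|U\|=1$. Let $\pi_l$ be the posterior probability, given $Y$ and the code, of the true prefix $W_{\le l}$. Reading off one coordinate of $m$ gives
$$\|m(Y)-m(Y')\|\ge r^{-1/2}\max_l|\pi_l-\pi_l'|.\tag{19}$$

After averaging over the words, the true labels are independent and uniform for every value of $R$. Hence the $B$ blocks are i.i.d. copies of the block in Section VI-A, and **they are independent of $R$**. With $\xi_{i,l}$ and $\eta_{i,l}$ denoting the variables of block $i$, put
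$$\Xi_l=\sum_{i=1}^B(\xi_{i,l}-\mathbb E[\xi_l]),\qquad d_l=\Xi_l-l+R,$$
and define the event
$$\mathcal R_l=\big\{|\Xi_j-\Xi_l|\le H/4+|j-l|/2\ \text{ for all }j\in[r]\big\}.$$

### C. The Posterior of the Message

The next lemma shows that the sign of $d_l$ decides whether the next prefix is known.

**Lemma 2.** *For each $l\in[r-1]$, there is an event $\mathcal B_l$ with $\mathbb P[\mathcal B_l]\le96e^{-H/4}/(6Hr)$ such that, on $\mathcal R_l\setminus\mathcal B_l$,*
$$d_l\ge H\ \Rightarrow\ \pi_{l+1}\ge\tfrac34,\qquad\quad d_l\le-H\ \Rightarrow\ \pi_{l+1}\le\tfrac14.$$

*Proof.* For $0\le j\le r$, let $f_j$ be the density of $Y$ given the inner codebooks and the first $j$ true words. It is a product over the blocks. Put $G_j=\log\big(f_j(Y)/(L_1\cdots L_j)\big)$. Then
$$G_j-G_{j-1}=\sum_i\xi_{i,j}-\log L_j\in[d_j-1,\,d_j].\tag{20}$$

Let $f(y|w)$ be the output density of message $w$ under the given code. Define
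$$Z_j=\frac1{L_1\cdots L_r}\sum_wf(Y|w),$$
where $w$ ranges over the messages whose longest common prefix with $W$ has length $j$. Write $Z_{\ge j}$, $Z_{>j}$ and $Z_{\le j}$ for the corresponding partial sums, so that $\pi_j=Z_{\ge j}/Z_{\ge0}$.

Let $\mathcal F_j$ be generated by $R$, the inner codebooks, $W_{\le j}$, the first $j$ true words, and $Y$. We claim that
$$\mathbb E[Z_j|\mathcal F_r]\le e^{G_j},\qquad\mathbb E\big[e^{G_j}/Z_{\ge j}\,\big|\,\mathcal F_j\big]=1.\tag{21}$$

The first relation is the usual first-moment bound for superposition codes (cf. [13]). The sum $Z_j$ has at most $L_{j+1}\cdots L_r$ terms. In each term, the words after level $j$ are uniform and independent of $\mathcal F_r$, so $\mathbb E[f(Y|w)|\mathcal F_r]=f_j(Y)$.

For the second relation, condition on all generators of $\mathcal F_j$ except $Y$. Let $\mathcal T$ be the collection of words assigned to proper extensions of $W_{\le j}$. The density of $Y$ given $\mathcal T$ is positive and satisfies $f(Y|\mathcal T)=L_1\cdots L_jZ_{\ge j}$. Its average over $\mathcal T$ is $f_j$. The posterior of $\mathcal T$ therefore has density $f(Y|\mathcal T)/f_j(Y)$ with respect to its prior. The reciprocal of this density is $e^{G_j}/Z_{\ge j}$, and it has posterior mean one.

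Now define
$$V_l=\frac{e^{G_l}}{Z_{\ge l}}+\frac{e^{G_{l+1}}}{Z_{>l}}+\frac{Z_{\le l}}{\sum_{j\le l}e^{G_j}}+\frac{Z_{>l}}{\sum_{j>l}e^{G_j}},\qquad\mathcal B_l=\big\{|d_l|\ge H,\ V_l>\tfrac13e^{|d_l|/4}\big\}.$$
By (21), $\mathbb E[V_l|\mathcal F_l]\le4$. The variable $d_l$ is $\mathcal F_l$-measurable, and its density is at most $1/(6Hr)$ because $R$ is independent of $\Xi_l$. Markov's inequality gives
$$\mathbb P[\mathcal B_l]\le12\,\mathbb E\big[e^{-|d_l|/4}1\{|d_l|\ge H\}\big]\le\frac{96e^{-H/4}}{6Hr}.$$

Suppose that $\mathcal R_l\setminus\mathcal B_l$ occurs. If $d_l\ge H$, then (20) gives $G_j-G_{j-1}\ge d_l-H/4-5/2\ge d_l/2$ for all $j\le l+1$. Consequently,
$$1-\pi_{l+1}\le\frac{Z_{\le l}}{Z_{>l}}\le V_l^2\sum_{j\le l}e^{G_j-G_{l+1}}\le2V_l^2e^{-d_l/2}\le\frac29.$$
If $d_l\le-H$, then $G_j-G_{j-1}\le d_l+H/4\le d_l/2$ for all $j>l$. Consequently,
$$\pi_{l+1}\le\frac{Z_{>l}}{Z_{\ge l}}\le V_l^2\sum_{j>l}e^{G_j-G_l}\le2V_l^2e^{-|d_l|/2}\le\frac29.$$
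∎

### D. Proof of Proposition 5

*Step 1: Regularity in $l$.* For $j\ne l$ and $s\in\{2,4\}$, (16) and (17) give $\mathbb E|\xi_j-\xi_l|^s\le C|j-l|/B$. By independence of the blocks, $\mathbb E(\Xi_j-\Xi_l)^4\le C|j-l|^2$. Also, $\mathbb E[\Xi_l^2]\le CB=Cr^2$. Therefore
$$\mathbb P[\mathcal R_l^c]\le\sum_{v\ge1}\frac{Cv^2}{(H+v)^4}\le\frac CH,\qquad\mathbb P[|\Xi_l|>Hr]\le\frac C{H^2}.\tag{22}$$

*Step 2: Sensitivity to the noise.* Let $\Sigma_l=\sum_i(\eta_{i,l}-\eta_{i,l}')$. Its summands are i.i.d., symmetric and $\{-1,0,1\}$-valued, and its variance is $\sigma_l^2=B\,\mathbb P[\eta_l\ne\eta_l']$. By (18), we can choose $\theta\le CH^2/B$ so that $\sigma_l\ge12H$ for all $l$. Then $\mathbb E[\Sigma_l^4]\le\sigma_l^2+3\sigma_l^4\le4\sigma_l^4$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P[\Sigma_l\ge6H]\ge9/128.$$
By (16), the difference $\Xi_l-\Xi_l'-\Sigma_l\log2$ is a centered sum with variance at most $C$. Since $6\log2>4$, it follows from (22) that the event
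$$\mathcal A_l=\mathcal R_l\cap\mathcal R_l'\cap\{|\Xi_l|\le Hr\}\cap\{\Xi_l-\Xi_l'\ge3H\}$$
has probability at least $9/128-C/H$. Fix $H$ so that this is at least $1/20$ and $192e^{-H/4}\le1/40$.

*Step 3: Some prefix changes status.* For $l\in[r-1]$, let $\mathcal E_l=\mathcal A_l\cap\{H\le d_l\le H+1\}$. The event $\mathcal A_l$ is determined by the blocks. On it, the second condition asks that $R$ lie in a unit subinterval of $[-3Hr,3Hr]$. Hence $\mathbb P[\mathcal E_l]=\mathbb P[\mathcal A_l]/(6Hr)$.

On $\mathcal E_l$ we have $d_l\ge H$ and $d_l'\le-H$. Lemma 2, applied to both $Y$ and $Y'$, shows that $\pi_{l+1}-\pi_{l+1}'\ge1/2$ on $\mathcal E_l\setminus(\mathcal B_l\cup\mathcal B_l')$. This event has probability at least $1/(240Hr)$.

If $\mathcal E_l$ and $\mathcal E_j$ both occur, then $|d_l-d_j|\le1$. Together with $\mathcal R_l$, this gives $|l-j|\le1+H/4+|l-j|/2$, so $|l-j|\le H$. At most $H+1$ of these events can therefore occur together. Summing over $l$ and using (19), we obtain
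$$\mathbb P\Big[\|m(Y)-m(Y')\|\ge\frac1{2\sqrt r}\Big]\ge\frac{r-1}{240Hr(H+1)}\ge c.\tag{23}$$

*Step 4: From increments to the Jacobian.* We use the rotation argument of Maurey and Pisier [14]. Let $N_t=N\cos t+\tilde N\sin t$. The vectors $N_t$ and $dN_t/dt$ are independent standard Gaussians, independent of $X$ and the code. Thus
$$\mathbb E\|m(Y)-m(Y')\|\le\int_0^\theta\mathbb E\Big\|Dm(X+N_t)\Big[\frac{dN_t}{dt}\Big]\Big\|\,dt\le\theta\,\mathbb E\|Dm(Y)\|.$$
With (23) and $\theta\le C/B$, this gives $\mathbb E\|Dm(Y)\|\ge cB/\sqrt r=c\,n^{1/4}$. Fix a code for which this inequality holds.

*Step 5: A binary $U$.* Let $\varepsilon$ be a vector of independent uniform signs, and let $U_\varepsilon=\varepsilon\cdot U$. For fixed $\varepsilon$, the gradient of its conditional mean is $\sum_j\varepsilon_j\nabla m_j$. Over $\varepsilon$, the norm of this sum has second moment $\|Dm\|^2$ and fourth moment at most $3\|Dm\|^4$. Its mean is therefore at least $\|Dm\|/\sqrt3$.

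Similarly, $\mathbb E[U_\varepsilon^4]\le3$. Let $U_{\varepsilon,t}$ be $U_\varepsilon$ clipped to $[-t,t]$. Then $\mathbb E|U_\varepsilon-U_{\varepsilon,t}|^2\le3/t^2$. By Proposition 2 with $(p,q)=(1,2)$, clipping changes the mean norm of the gradient by at most $Cn^{1/4}/t$ on average over $\varepsilon$.

For a large constant $t$ and some fixed $\varepsilon$, the gradient associated with $U_{\varepsilon,t}$ thus has mean norm at least $c\,n^{1/4}$. A Bernoulli variable with conditional mean $(1+U_{\varepsilon,t}/t)/2$, generated independently of the noise, has the required property. ∎

## VII. Conclusion and Outlook

We have supplemented the derivative identity of [1] with prior-free bounds that are optimal both in the dimension and in the range of admissible moments of $U$. Table I lists the resulting orders.

**Table I. Worst-case $L^p$ norms for $K=I$ and $\|U\|_q\le1$, $q>p$.**

| Quantity | Range | Bound from Hölder's inequality | Exact order |
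|---|---|---|---|
| Jacobian in (2) | $1\le p\le2$ | $n^{1/2}$ | $n^{1/4}$ |
| $D^km$, $k\ge1$ | $2\le p<\infty$ | $n^{k/2}$ | $n^{k/2-1/(2p)}$ |
| Cumulant $\kappa_k$ of $X$, $k\ge2$ | $2\le p<\infty$ | $n^{k/2}$ | $n^{k/2-1/(2p)}$ |

For $k\ge2$ and $p<2$, we have not determined the order of $D^km$ or of $\kappa_k$. The first open case is the largest value of $\mathbb E\|\mathrm{Var}(X|Y)\|$.

## Appendix A: Proof of Proposition 3

We use the reductions of Section IV-B. The plan is to apply Proposition 1 to $U$ multiplied by a random Fourier character, which controls all orders at once.

*Step 1: A weighted energy bound.* Put $A=1+\|U\|$ and $z=e^{\mathrm i\omega\cdot X}$ for $\omega\in\mathbb R^n$, identifying $\mathbb C$ with $\mathbb R^2$. Take
$$V=(A,z,zU),\qquad\Phi(a,z,w)=a^p(8+|z|^2)+(a^2+\|w\|^2)^{p/2}.$$
On the set $\{a\ge1,\ |z|\le1,\ \|w\|\le a\}$, the Hessian of $\Phi$ in the direction $(\dot a,\dot z,\dot w)$ is at least $a^p|\dot z|^2+a^{p-2}\|\dot w\|^2$. Indeed, the second summand of $\Phi$ has Hessian at least $pa^{p-2}I$ in $(a,w)$. The mixed term of the first summand is absorbed using
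$$4pa^{p-1}|\dot a||\dot z|\le4p^2a^{p-2}\dot a^2+a^p|\dot z|^2,\qquad4p^2\le8p(p-1).$$

Also, $|\beta_\Phi(V,\hat V)|\le C(A^p+\hat A^p)$, and $Dv(Y)=\mathbb E[V\otimes\bar X|Y]$ by (6). Hence (10), Hölder's inequality and (4) give
$$\mathbb E\Big[\hat A^p\big\|\mathbb E[z\bar X|Y]\big\|^2+\hat A^{p-2}\big\|\mathbb E[zU\otimes\bar X|Y]\big\|^2\Big]\le C\sqrt n.$$
Let $\Theta$ be either $\bar U$ or the constant $1$. Since $\hat A\ge\max(1,\|\hat U\|)$, in both cases
$$\mathbb E\Big[\hat A^{p-2}\big\|\mathbb E[z\,\Theta\otimes\bar X|Y]\big\|^2\Big]\le C\sqrt n,\tag{24}$$
uniformly in $\omega$.

*Step 2: Averaging over $\omega$.* Let $\chi=e^{-Q/(2n)}$, and define
$$T_j=\mathbb E[\Theta\otimes N^{\otimes j}\otimes\bar X|Y],\qquad\tilde T_j=\mathbb E[\chi\,\Theta\otimes N^{\otimes j}\otimes\bar X|Y].$$
Expand the square in (24) using two conditionally independent copies given $Y$, indexed by $1$ and $2$. Averaging over $\omega\sim\mathcal N(0,I/n)$ produces the kernel
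$$e^{-\|N_1-N_2\|^2/(2n)}=e^{-1}\chi_1\chi_2\sum_{j\ge0}\frac{(N_1\cdot N_2)^j}{j!\,n^j}.$$
The absolute values of the terms on the right sum to at most $1$, so we may integrate term by term. The averaged square equals $e^{-1}\sum_j\|\tilde T_j\|^2/(j!\,n^j)$. Thus, for each fixed $j$,
$$\mathbb E\big[\hat A^{p-2}\|\tilde T_j\|^2\big]\le Cn^{j+1/2}.\tag{25}$$

*Step 3: Passing to $L^p$.* Let $\zeta=\mathbb E\big[|\|N\|-\sqrt n|\,\big|Y\big]$, which is bounded in every $L^s$ by (4). We have $\bar X=\hat N-N$, $\|\Theta\|\le A+\hat A$, and $\chi\|N\|^i\le Cn^{i/2}$. It follows that
$$\|\tilde T_j\|\le C\hat A\,n^{j/2}(\sqrt n+\zeta).$$
Splitting according to whether $\zeta\le\sqrt n$, and using (25), we get
$$\mathbb E\|\tilde T_j\|^p\le Cn^{(j+1)(p-2)/2}\,\mathbb E\big[\hat A^{p-2}\|\tilde T_j\|^2\big]+Cn^{jp/2}\,\mathbb E\big[(\hat A\zeta)^p\big]\le Cn^{((j+1)p-1)/2}.$$
Moreover, $|1-\chi|\le|Q|/n$, so Hölder's inequality and (4) give $\|T_j-\tilde T_j\|_p\le Cn^{j/2}$. Therefore
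$$\|T_j\|_p\le Cn^{\gamma_{j+1}(p)}.\tag{26}$$

*Step 4: Induction on the order.* Say that a random tensor $T$ has *weight* $j\ge1$ if
$$\|T\|_p\le Cn^{\gamma_j(p)}\quad\text{and}\quad\|T\|_s\le C_sn^{j/2}\ \text{ for all }s<q.$$
By (26) and Hölder's inequality, $T_j$ has weight $j+1$. Sums and permutations of indices preserve the weight.

Let $P_i=\mathbb E[N^{\otimes i}|Y]$. By (4), $\|P_i\|\le n^{i/2}+n^{(i-1)/2}\zeta_i$, where $\zeta_i$ is bounded in every $L^s$. Hence $T\otimes P_i$ has weight $j+i$ whenever $T$ has weight $j$.

Take $\Theta=\bar U$, and let $F_j=\mathbb E[\bar U\otimes N^{\otimes j}|Y]$. Then $F_0=0$ and $F_{j+1}=F_j\otimes P_1-T_j$, so $F_j$ has weight $j$. By (9),
$$\mathbb E_y\big[(U-m(y+h))e^{-h\cdot N}\big]=0.$$
Differentiating $k$ times at $h=0$ yields
$$F_k=\sum_{j=1}^k(-1)^j\binom kj\,\mathrm{Sym}\big(D^jm(Y)\otimes P_{k-j}\big),\tag{27}$$
where $\mathrm{Sym}$ averages over permutations of the $k$ derivative indices. The term $j=k$ is $\pm D^km(Y)$. By induction, $D^km(Y)$ has weight $k$, which proves (7). ∎

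## Appendix B: Proof of Lemma 1

Fix $y\in\mathbb R^b$, and let $x\sim\mathcal N(y/2,I/2)$. The component of $x$ in a hyperplane orthogonal to $y$ contributes an independent summand $-\frac14\chi^2_{b-1}$ to $\log\Lambda(x,y)$. Hence $\log\Lambda(x,y)$ has density at most $C/\sqrt b=C/B$. Given that a codeword is sent, the same bound holds for $\log\Lambda(X,Y)$. This proves (17).

Now let $x\sim\mathcal N(0,I)$ and $w=\Lambda(x,y)/M_l$. A change of measure, as in [15, Lemma 47], shows that every $g\ge0$ satisfies
$$M_l\,\mathbb E[g(w)]\le\frac CB\int_0^\infty\frac{g(t)}{t^2}\,dt.\tag{28}$$

*Proof of (16).* Let $w_0=\Lambda(X,Y)/M_l$ if a codeword is sent, and let $w_0=0$ otherwise. Write $S_l=w_0+T_1$ and $2S_{l-1}=S_l+T_2$. Then
$$\xi_l=\log2-\log\Big(1+\frac{1+T_2}{1+T_1+w_0}\Big).\tag{29}$$
Given the label, the encoder's choices, $X$ and $Y=y$, each $T_i$ is a sum of $M_l$ or $M_l-1$ independent copies of $w$.

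Put $\alpha=M_l\,\mathbb E[w1\{w\le1\}]\in[0,1]$, which depends on $y$. Split $T_i=T^-+T^+$ into the terms that are at most $1$ and those that exceed $1$. By (28),
$$\mathbb E(T^--\alpha)^2\le M_l\,\mathbb E[w^21\{w\le1\}]+M_l^{-2}\le C/B,$$
$$\mathbb E\sqrt{T^+}\le M_l\,\mathbb E[\sqrt w\,1\{w>1\}]\le C/B.$$
Furthermore,
$$\Big|\log\frac{1+T_i}{1+\alpha}\Big|\le\log(1+|T^--\alpha|)+\log(1+T^+),$$
and $\log^s(1+t)\le C\min(t^2,\sqrt t)$ for $s\in\{2,4\}$. The left side therefore has $s$-th moment at most $C/B$.

The expression (29) is $1$-Lipschitz in each $\log(1+T_i)$. So $\mathbb E|\xi_l-\xi^\circ|^s\le C/B$, where $\xi^\circ$ is (29) with $T_1=T_2=\alpha$.

If $w_0\le1$, then $\eta_l=0$ and $0\le\xi^\circ\le w_0$. If $w_0>1$, then $\eta_l=1$ and $0\le\log2-\xi^\circ\le2/w_0$. Given that a codeword is sent, $\log w_0$ has density at most $C/B$. Thus
$$\mathbb E|\xi^\circ-\eta_l\log2|^s\le\frac CB\int_{\mathbb R}e^{-s|t|}\,dt\le\frac CB,$$
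and (16) follows.

*Proof of (18).* Suppose that a codeword is sent. By (5) and the central limit theorem,
$$b^{-1/2}\Big(\log\frac{\Lambda(X,X+N)}{M_l},\ \log\frac{\Lambda(X,X+\tilde N)}{M_l}\Big)$$
converges to a centered Gaussian vector with variances $1/2$ and covariance $1/8$. The convergence is uniform in $l$, because $r=o(\sqrt b)$. This gives $\mathbb P[\eta_l=1]\ge c$, and it proves the second bound for $\theta=\pi/2$.

For $\theta=\pi/(2\nu)$ with $\nu\in\mathbb N$, we use the subadditivity argument of [16]. Evaluate $\eta_l$ at the noise vectors $N\cos(j\theta)+\tilde N\sin(j\theta)$, $0\le j\le\nu$. All consecutive pairs have the same law. If the first and last values differ, then some consecutive pair differs. Hence $\nu\,\mathbb P[\eta_l\ne\eta_l']\ge c$. ∎

## Appendix C: Proof of Corollary 2

Let $m(y)=\mathbb E_y[X]$. Since $\mathbb E_y\|X\|$ is always finite, (6) gives $D^km=\kappa_{k+1}$.

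For the upper bound, apply Steps 1–3 of Appendix A with $U=0$ and $\Theta=1$. They show that $F_j=\mathbb E[\bar X\otimes N^{\otimes j}|Y]$ has weight $j+1$. The recursion (27) holds for $U=X$, so induction gives $D^km(Y)$ the weight $k+1$.

For the lower bound, keep the prior and the notation of Proposition 4, but take
$$g(t)=u\cdot\big(\mathbb E_{y_t}[X]-y_t/2\big)=\sum_j\tau_j(t)\,u\cdot(x_j-y_t/2),\qquad\tau_j(t)=\frac{\epsilon\Lambda(x_j,y_t)}{M(1+\epsilon S(y_t))}.$$
Under the tilted law $\mathcal N(y_t/2,I/2)$, the variable $u\cdot(x_j-y_t/2)$ is $\mathcal N(0,1/2)$. The terms with $j\ge2$ therefore have total mean absolute value at most $1$.

The first term is $\tau_1(t)(\|x_1\|-t)/2$. We have $\tau_1(t_j)\le\epsilon$ for $j<k$, and Jensen's inequality gives $\mathbb E[\tau_1(t_k)]\ge1/(2+\epsilon)$. Hence $\mathbb E[\Gamma]\ge c\sqrt n$ for large $n$.

Since $|g^{(k)}(t)|\le\|\kappa_{k+1}(y_t)\|+1/2$, the inequality (15) gives $\mathbb E\|\kappa_{k+1}(Y)\|^p\ge c\,n^{((k+1)p-1)/2}$ for some codebook. A two-point prior covers the remaining finitely many $n$. ∎
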